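\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\R{\mathbb{R}}
\def\Ep{\mathrm{E}}
\def\d{\mathrm{d}}
\def\i{\mathrm{i}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf IDENTIFICATION OF TWO-LEVEL QUANTILE REGRESSION COEFFICIENT FUNCTIONS WITHOUT REPEATED MEASUREMENTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two-level quantile model, the response is the sum of two linear quantile regressions, one for the variation within subjects and one for the individual effects. Existing methods separate the two by observing each subject repeatedly. We show that one observation per subject is enough, even if the same covariates enter both levels and neither level has a parametric form. Identification depends on the rank $r$ of the conditional variance of the response, viewed as a quadratic form in the regressors. With continuous covariates and analytic, aperiodic coefficient functions, the decomposition is unique if $r\ge4$. If $r=3$ there are at most two decompositions, and a second one can exist only within an explicit finite-dimensional family. If $r=2$ there can be a continuum. Under a curvature condition, analyticity is not needed and the dependence between the levels is also identified. For parametric coefficient functions, we obtain a $\sqrt N$-consistent, asymptotically normal estimator of both levels from a single cross-section.
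\end{abstract}

\noindent{\it Keywords:} Two-level quantile function, individual effects, nonparametric identification, deconvolution, translation surface.

\section{INTRODUCTION}

Quantile regression with individual effects aims to distinguish the variability of a subject over time from the differences between subjects. Much of the theory concerns how many observations per subject this requires.

Fixed-effects methods (Koenker, 2004) let the number $T$ of observations diverge. Galvao et al.\ (2020), Chiang and Wu (2026), and Arellano et al.\ (2026) study the resulting estimators and their bias. Frumento, Bottai and Fern\'andez-Val (2021) gave the individual effects a quantile regression model of their own, so that covariates may change the shape of both distributions. Their results on identification and inference also take $T\to\infty$.

With fixed $T$, Canay (2011) and Ponomareva (2011) obtained identification by deconvolution and by moments, and Arellano and Bonhomme (2016) used completeness conditions. These arguments need at least two observations and restrict their serial dependence. Khan and Tamer (2026) examine what a restriction on one quantile can identify in a short panel.

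The case $T=1$ has been studied as a measurement error problem. Hausman et al.\ (2021) showed that a linear quantile regression can be separated from an additive error that is independent of the covariates. If the second term is itself a quantile regression on the same covariates, that asymmetry is lost. At each covariate value, one observes only the convolution of two unknown distributions.

In this paper, we prove that the two-level model is nevertheless identified with $T=1$, and we find the threshold at which this fails. The threshold is expressed by an observable rank. Above it the decomposition is unique, at it there are at most two, and below it there may be infinitely many. The result holds for every model in the class considered, with no genericity condition. Its form resembles the theorem of Schennach and Hu (2013) on errors in variables without side information. Since it uses only one wave of data, it also applies to panels with arbitrary serial dependence or informative dropout.

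The proof is geometric. The sum of the two coefficient vectors lies on a surface obtained by translating one curve along another. By a classical theorem of Lie, surfaces generated in this way twice arise from plane quartics (Griffiths, 1976; Little, 1983). Independence forces the quartic to split into two conics. This is the configuration that defines the maps of Adler et al.\ (2004), several of which preserve independence (Sasada and Uozumi, 2024); Gyotoku (2026) relates that property to web geometry. To pass from this local description to identification, we need global arguments that control self-intersections and supports and use the monotonicity of quantile functions.

Section 2 sets out the model and Section 3 the identification results. Section 4 treats estimation, and Section 5 concludes. The proofs are in Appendices A--C.

\section{THE MODEL}

\subsection{One observation per subject}

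Let $w=(1,x^\T)^\T\in\R^d$ contain the covariates of both levels, and let
\begin{equation}\label{model}
Y=w^\T\beta(U)+w^\T\gamma(V).
\end{equation}
The first term is the within-subject response (level 1), and the second is the individual effect (level 2). A covariate that is absent from a level has a zero coefficient there, but no such exclusion is assumed to be known. The intercepts are $\beta_0$ and $\gamma_0$, and primes denote derivatives.

\begin{assumption}\label{a1}
(i) $U$ and $V$ are $U(0,1)$, and $(U,V)$ is independent of $w$. (ii) The support of $x$ contains a neighborhood of the origin, on which $w^\T\beta(\cdot)$ and $w^\T\gamma(\cdot)$ are non-decreasing. (iii) $U$ and $V$ are independent. (iv) $\Ep e^{\varepsilon\|\beta(U)\|}$ and $\Ep e^{\varepsilon\|\gamma(V)\|}$ are finite for some $\varepsilon>0$.
\end{assumption}

The choice of origin in (ii) is only a centering. Any discrete covariates are held fixed.

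For every constant vector $C$, the pairs $(\beta+C,\gamma-C)$ and $(\gamma+C,\beta-C)$ generate the same data as $(\beta,\gamma)$. We call them \emph{equivalent}. The constant is removed by a normalization such as $\gamma(0.5)=0$. The labels are fixed by one qualitative restriction, such as which level has the larger variance at $x=0$.

\subsection{Rank and coefficient curves}

Put $B=\beta(U)+\gamma(V)$ and $\Sigma=\mathrm{var}(B)$. Since
\[
\mathrm{var}(Y\mid w)=w^\T\Sigma w,
\]
the data determine the range $E$ of $\Sigma$ and its dimension $r$, which we call the \emph{rank} of the model. Rank three requires at least two covariates. A level is \emph{location-scale} if its coefficient vector stays on a straight line.

Monotonicity at points $x$ near the origin gives $\|\beta(u)-\beta(\bar u)\|\le K|\beta_0(u)-\beta_0(\bar u)|$ for some $K$, and similarly for $\gamma$. Hence
\begin{equation}\label{graph}
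\beta=g_1(\beta_0),\qquad \gamma=g_2(\gamma_0),
\end{equation}
where $g_k$ is Lipschitz and the first coordinate of $g_k(a)$ is $a$.

\begin{assumption}\label{a2}
(i) $\beta$ and $\gamma$ are real analytic on $(0,1)$, with $\beta_0'>0$ and $\gamma_0'>0$. (ii) Let $\Gamma_k=g_k(J_k)$, where $J_k$ is the largest open interval to which $g_k$ extends analytically. There is no $C\ne0$ such that $\Gamma_1+C=\Gamma_1$ and $\Gamma_2+C=\Gamma_2$.
\end{assumption}

Part (i) allows any combination of polynomials, roots, logarithms, trigonometric functions and normal quantiles, and the basis need not be known. Part (ii) cannot be dropped. If $C$ is a common period, an independent Bernoulli multiple of $C$ can be assigned to either level.

\section{IDENTIFICATION}

\subsection{The main result}

The \emph{identified set} consists of the equivalence classes of pairs $(\beta,\gamma)$ that satisfy Assumptions \ref{a1} and \ref{a2} and generate the observed distribution of $(Y,w)$.

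\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and that $r\ge3$.

(i) The identified set has at most two elements.

(ii) It has one element if $r\ge4$, or if one level is location-scale.

(iii) If it has two elements, then $\beta_0(U)$ and $\gamma_0(V)$ have densities that are positive on all of $\R$, with Lipschitz logarithms. Moreover, after centering both levels and identifying $E$ with $\R^3$,
\begin{equation}\label{system}
\begin{aligned}
\beta'\times\beta''&=(\beta'^\T M_2\beta')\,M_1\beta', &\qquad \beta'^\T M_2\beta'&=c_1e^{\xi^\T\beta},\\
\gamma'\times\gamma''&=(\gamma'^\T M_1\gamma')\,M_2\gamma', &\qquad \gamma'^\T M_1\gamma'&=c_2e^{\xi^\T\gamma},
\end{aligned}
\end{equation}
for some symmetric matrices $M_1,M_2$, a vector $\xi$, and nonzero constants $c_1,c_2$.
\end{theorem}

Part (iii) gives simple sufficient conditions in rank three. The model is identified if one of the four tails of $\beta_0(U)$ and $\gamma_0(V)$ is lighter than every exponential, for example normal or bounded. It is also identified if no nonzero quadratic form on $E$ vanishes identically on $\beta'$, because \eqref{system} implies $\beta'^\T M_1\beta'=0$. The solutions of \eqref{system} depend on finitely many constants.

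These conditions concern only the true model. For instance, both simulation designs of Frumento et al.\ (2021) have rank three and a location-scale level 2. One wave identifies them, without knowledge of their basis functions or of which covariate enters which level. Once the labels are fixed, and if the $U_{it}$ are serially independent, that wave determines the distribution of the whole panel given its covariates.

\subsection{Models that are not identified}

\textbf{\textsc{Rank three.}} The bound in part (i) is attained. Let $(D_1,D_2,D_3)$ be uniform on the simplex, let $|x_1|,|x_2|\le1/2$, and define
\[
Y=(1+x_1)\log D_1+(1+x_2)\log D_2-3\log D_3 .
\]
The variables $U=1-(1-D_1)^2$ and $V=D_2/(1-D_1)$ are independent and uniform (Connor and Mosimann, 1969), and
\begin{align*}
Y={}&\bigl[(1+x_1)\log(1-\sqrt{1-U})-(1-x_2/2)\log(1-U)\bigr]\\
&+\bigl[(1+x_2)\log V-3\log(1-V)\bigr].
\end{align*}
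Both terms are increasing. The individual effect is asymmetric logistic and depends only on $x_2$. Exchanging the indices 1 and 2 gives an inequivalent representation in which it depends only on $x_1$.

\medskip\noindent\textbf{\textsc{Rank two.}} Let $Y=(1+x)Z_1+(1-x)Z_2$, with $|x|\le1/2$ and independent standard normal $Z_1,Z_2$. Small rotations of $(Z_1,Z_2)$ give a continuum of representations.

The failures in rank two also form an infinite-dimensional family. Let $F$ be analytic and convex, with $|F'|\le1$ and $F(\pm\infty)=\infty$. Consider the level $A+xF(A)$, where $A$ has density proportional to $(1+\kappa F')e^{-F}$ and $|\kappa|<1$. Integration by parts shows that $(A,F(A))$ has characteristic function
\[
\varphi_F(\zeta)\Bigl\{1+\kappa\,\frac{\i\zeta_0}{1-\i\zeta_1}\Bigr\},
\]
where $\varphi_F$ corresponds to $\kappa=0$. The second factor does not depend on $F$. Two such levels, built from arbitrary functions $F_1$ and $F_2$, can therefore exchange their values of $\kappa$ without changing the data.

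\subsection{Dependent levels and non-analytic coefficients}

With enough curvature, neither analyticity nor independence between $U$ and $V$ is needed. The next assumption allows splines.

\begin{assumption}\label{a3}
(i) $\beta$ and $\gamma$ are continuous. Outside a finite set, they are twice continuously differentiable with $\beta_0',\gamma_0'>0$. (ii) $\beta'(u),\beta''(u),\gamma'(v),\gamma''(v)$ are linearly independent for almost all $(u,v)$. (iii) Each of the curves $\beta((0,1))$ and $\gamma((0,1))$ meets every nonzero translate of itself, and every translate of the other, in a set of length zero.
\end{assumption}

\begin{theorem}\label{t2}
Consider all models \eqref{model} that satisfy Assumption \ref{a1}(i)--(ii) and in which $(U,V)$ has an almost everywhere positive density. Suppose that the true model also satisfies Assumptions \ref{a1}(iv) and \ref{a3}. Then, within this class, the distribution of $(Y,w)$ determines $(\beta,\gamma)$ and the joint distribution of $(U,V)$, up to equivalence.
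\end{theorem}

Independence of the two levels is then a testable restriction on a cross-section. Condition (ii), and its use through a mixed second derivative, appear in the work of Lachapelle et al.\ (2023) on additive decoders. They require both the true and the competing map to be $C^2$ diffeomorphisms. Here neither is assumed injective, and the competitor need not be continuous.

\section{ESTIMATION AND INFERENCE}

Following Frumento et al.\ (2021), let $\beta(u)=\theta b(u)$ and $\gamma(v)=\phi c(v)$, with known bases $b$ and $c$. Let $\vartheta$ contain the free entries of $\theta$ and $\phi$, the others being zero. The characteristic function of $B$ is
\[
\varphi_\vartheta(\zeta)=\int_0^1e^{\i\zeta^\T\theta b(u)}\d u\int_0^1e^{\i\zeta^\T\phi c(v)}\d v .
\]
Given $N$ subjects with $T\ge1$ observations each, let $\hat\vartheta$ minimize $\sum_{i=1}^NL_i(\vartheta)$ over $\Theta$, where
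\[
L_i(\vartheta)=\sum_{t=1}^T\int\bigl|e^{\i sY_{it}}-\varphi_\vartheta(sw_{it})\bigr|^2\d\Phi(s)
\]
and $\Phi$ is the standard normal distribution. This is a kernel minimum distance criterion (e.g., Alquier and Gerber, 2024). The issue is whether its Hessian is nonsingular, which does not follow from identification alone.

We call $z^*$ a \emph{separated point} of a map $G$ if the derivative of $G$ at $z^*$ has full column rank, and $G(z)\to G(z^*)$ implies $z\to z^*$.

\begin{assumption}\label{a4}
(i) Subjects are i.i.d. Each $(Y_{it},w_{it})$ follows \eqref{model} with parameter $\vartheta^0$, and $\Ep\|w_{it}\|^2<\infty$. (ii) $b$ and $c$ are analytic, and $\|b(U)\|$ and $\|c(V)\|$ have an exponential moment. The set $\Theta$ is compact, its points satisfy Assumptions \ref{a1} and \ref{a2}, $\vartheta^0$ is interior, and no other point of $\Theta$ is equivalent to $\vartheta^0$. (iii) At $\vartheta^0$, $r\ge3$ and one of the following holds.
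\begin{itemize}
\item[(a)] Neither level is location-scale, $\Gamma_2$ is not a translate of $\Gamma_1$, and $(u,v)\mapsto\beta(u)+\gamma(v)$ has a separated point. If $r=3$, no nonzero quadratic form on $E$ vanishes identically on $\beta'$.
\item[(b)] Level 2 is location-scale with direction $e$, and the projection of $\beta$ on $\R^d/\R e$ has a separated point.
\end{itemize}
\end{assumption}

The separated point in (b) exists if some $\omega^\T\beta(\cdot)$ with $\omega^\T e=0$ is strictly monotone, as in the two simulation designs mentioned above. Dependence within subjects is unrestricted.

\begin{theorem}\label{t3}
Suppose that Assumption \ref{a4} holds. Then $H=\Ep\nabla^2L_i(\vartheta^0)$ is positive definite and, as $N\to\infty$ with $T\ge1$ fixed,
\[
\sqrt N(\hat\vartheta-\vartheta^0)\to_d\mathrm N(0,H^{-1}\Omega H^{-1}),\qquad \Omega=\mathrm{var}\{\nabla L_i(\vartheta^0)\}.
\]
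\end{theorem}

For the level-2 parameters, this is the rate that Frumento et al.\ (2021) obtain when $N=O(T^2)$. Here it is attained with $T=1$, and there is no bias term.

\section{CONCLUSIONS}

The linear structure of the two-level quantile function is enough to separate within-subject from between-subject variability, provided the conditional variance has rank at least three. The exceptions lie in a finite-dimensional family and leave only two candidates.

Some questions remain. We have shown that \eqref{system} is necessary for a second representation, but not that it is sufficient, and we have not classified the failures in rank two. The results rely on linearity in continuous covariates, and they do not quantify the precision lost by giving up repeated measurements, which may be considerable.

\section*{Appendix A - Proof of Theorem 1}

Parts 1--3 prove statement (ii), Parts 4--6 prove (iii), and Part 7 proves (i). Area means two-dimensional Hausdorff measure.

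\paragraph{Part 1: The convolution equation.}
Let two models generate the same data, with coefficient vectors $B$ and $\tilde B$. By continuity, $w^\T B$ and $w^\T\tilde B$ have the same law for all $x$ near the origin. Thus an exponential moment of $B$ gives one of $\tilde B$. The two characteristic functions are analytic and agree on an open cone, so $B$ and $\tilde B$ have the same law. This step is standard for random coefficients (e.g., Beran and Millar, 1994).

Number the levels of the first model $1,2$ and those of the second $3,4$. Put $\epsilon_1=\epsilon_2=1$ and $\epsilon_3=\epsilon_4=-1$. By \eqref{graph}, level $k$ is $g_k(A_k)$, where $A_k$ has a positive analytic density $f_k$ on an open interval $I_k\subset J_k$. Its law $\mu_k$ determines its coefficient function, and
\begin{equation}\label{conv}
\mu_1*\mu_2=\mu_3*\mu_4 .
\end{equation}
The tangent $\tau_k=g_k'$ has first coordinate one and is bounded on $I_k$. If $E_k$ is the span of its values, then $E=E_1+E_2=E_3+E_4$. A level is location-scale if and only if $\tau_k$ is constant; otherwise we call it \emph{curved}. Two maximal analytic graphs that share an arc coincide.

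\paragraph{Part 2: Local comparison.}
Let $S(a_1,a_2)=g_1(a_1)+g_2(a_2)$ on $J_1\times J_2$, and define $\tilde S(a_3,a_4)$ likewise. A \emph{match} is an analytic diffeomorphism $\Psi$ with $S=\tilde S\circ\Psi$, between connected open sets on which $S$ and $\tilde S$ are embeddings.

Outside closed null sets, $S$ and $\tilde S$ are immersions, so their domains are covered by countably many embedded patches. In particular, sets of area zero have null preimages. The points where two analytic patches meet without coinciding locally have area zero, because an analytic function on a connected set vanishes either identically or on a null set. Hence, outside a set of values of area zero, every equality $S(a)=\tilde S(\tilde a)$ extends to a match. By \eqref{conv}, almost every point of $I_1\times I_2$ is matched with a point of $I_3\times I_4$, and conversely.

In a match, $a_1+a_2=a_3+a_4$. Put $\eta_k=\partial a_1/\partial a_k$ for $k=3,4$. The Jacobian of $\Psi^{-1}$ is $\eta_3-\eta_4\neq0$. Differentiating once and then twice gives
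\begin{gather}
\tau_k=\eta_k\tau_1+(1-\eta_k)\tau_2,\qquad k=3,4,\label{first}\\
\eta_3\eta_4\,\tau_1'+(1-\eta_3)(1-\eta_4)\,\tau_2'+\frac{\partial\eta_3}{\partial a_4}(\tau_1-\tau_2)=0.\label{second}
\end{gather}
The match is \emph{trivial} if $\{\eta_3,\eta_4\}\equiv\{0,1\}$. In that case, after possibly exchanging 3 and 4, there is a $C$ with $g_3(a_3)=g_1(a_1)+C$ and $g_4(a_4)=g_2(a_2)-C$. Hence $\Gamma_3=\Gamma_1+C$ and $\Gamma_4=\Gamma_2-C$.

The algebraic statement in the next lemma is Lie's theorem. We prove it by the classical method of traces, which we need again below.

\begin{lemma}\label{lie}
Let $r\ge3$, and consider a match.

(a) If $\tau_2$ is constant, then $\tau_3\equiv\tau_2$ or $\tau_4\equiv\tau_2$.

(b) If levels 1 and 2 are curved and the match is not trivial, then $r=3$, and $\tau_1,\dots,\tau_4$ are almost everywhere four distinct collinear points. In suitable coordinates $\tau=(1,p,q)$ on $E$, there is a square-free real quartic $P(p,q)$ such that, on all of $J_k$,
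\begin{equation}\label{flow}
P(p_k,q_k)=0,\qquad (p_k',q_k')=\epsilon_k\,(P_q,-P_p)(p_k,q_k)\ne0 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
(a) The vectors $\tau_1'$ and $\tau_1-\tau_2$ are almost everywhere independent, since otherwise $\tau_1-\tau_2$ has a fixed direction and $r\le2$. So \eqref{second} gives $\eta_3\eta_4\equiv0$, and \eqref{first} gives the claim.

(b) Since the match is not trivial, \eqref{second} and analyticity show that $\tau_1,\tau_1',\tau_2,\tau_2'$ are everywhere dependent. Fix $a$ with $\tau_2'(a)\ne0$, and let $H_a=\mathrm{span}\{\tau_2(a),\tau_2'(a)\}$. Modulo $H_a$, the vectors $\tau_1$ and $\tau_1'$ are parallel, so $\dim(E_1+H_a)\le3$. If $\dim E_1\ge3$, then $E_1$ contains every $H_a$ and $r=3$. The case $\dim E_2\ge3$ is symmetric. Otherwise $H_a=E_2$, and again $r=3$.

Neither $n_k=\det(\tau_k',\tau_1,\tau_2)$, $k=1,2$, vanishes identically. For example, $n_1\equiv0$ would give $E_2=\mathrm{span}\{\tau_1,\tau_1'\}$ at almost every point, so that $r=2$. By \eqref{second},
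\[
\eta_3\eta_4n_1+(1-\eta_3)(1-\eta_4)n_2=0 .
\]
If one term vanished identically, both would, and the match would be trivial. Thus $\eta_3,\eta_4\notin\{0,1\}$ almost everywhere, and the four points are distinct.

Choose such a point with $n_1n_2\ne0$, and coordinates in which its line is $q=0$. The nearby lines $q=\lambda+\mu p$ provide local coordinates $(\lambda,\mu)$ for the match. Differentiating $q_k=\lambda+\mu p_k$ gives
\[
\d a_k=\rho_k(\d\lambda+p_k\d\mu),\qquad \rho_k=1/(q_k'-\mu p_k').
\]
For any analytic functions $v_k(a_k)$, put $m_j=\sum_k\epsilon_kv_k\rho_kp_k^j$. The form $m_j\d\lambda+m_{j+1}\d\mu=\sum_k\epsilon_kv_kp_k^j\d a_k$ is closed, so
\begin{equation}\label{trace}
\partial_\lambda m_{j+1}=\partial_\mu m_j .
\end{equation}

Take $v_k=1$. From $\sum_k\epsilon_k\tau_k\d a_k=0$ we get $m_0=m_1=m_2=0$. Hence
\[
\epsilon_k\rho_k=\frac{m_3}{\prod_{l\ne k}(p_k-p_l)},\qquad m_3\ne0,
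\]
and $m_{3+j}/m_3$ is the complete symmetric polynomial of degree $j$ in the $p_k$. By \eqref{trace}, $m_{3+j}$ is a polynomial of degree at most $j$ in $\lambda$. The same is therefore true of the elementary symmetric polynomial of degree $j$. Setting $\mu=0$, we find that
\[
P(p,q)=-m_3^{-1}\prod_k\{p-p_k(q,0)\}
\]
is a quartic, which is square-free because the four points are distinct. The formula for $\rho_k$ says that $q_k'=-\epsilon_kP_p$, and differentiating $P=0$ gives $p_k'=\epsilon_kP_q$. These identities extend to $J_k$ by analyticity. A non-constant solution never reaches an equilibrium, which completes \eqref{flow}. \hfill$\square$

\paragraph{Part 3: Trivial matches.}
Suppose first that levels 1 and 2 are curved, and apply Part 2 to $S$ and itself. A non-trivial match would give \eqref{flow} for $\tau_1$ with both signs, which is impossible. A trivial match without exchange is the identity, by Assumption \ref{a2}(ii). One with exchange requires $\Gamma_2$ to be a translate of $\Gamma_1$. In that case we translate so that $g_1=g_2$, and the same assumption shows that the match is $(a_1,a_2)\mapsto(a_2,a_1)$. Thus:

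\begin{quote}
$(*)$ Outside a set of area zero, the value of $S$ determines $(a_1,a_2)\in J_1\times J_2$ if the curves are not translates. If $g_1=g_2$, it determines the unordered pair.
\end{quote}

Now suppose that some match between the two models is trivial. Passing to an equivalent model, we have $g_3=g_1$ and $g_4=g_2$. If the curves are not translates, $(*)$ and \eqref{conv} give $\mu_1\otimes\mu_2=\mu_3\otimes\mu_4$. If $g_1=g_2$, the symmetrized products agree, so $\mu_1(\psi)\mu_2(\psi)=\mu_3(\psi)\mu_4(\psi)$ for all bounded $\psi$. Adding constants to $\psi$ shows that $\mu_1+\mu_2=\mu_3+\mu_4$ and that $\mu_3(\psi)\in\{\mu_1(\psi),\mu_2(\psi)\}$. A vector space is not a union of two proper subspaces, so $\{\mu_3,\mu_4\}=\{\mu_1,\mu_2\}$. In both cases the models are equivalent. By Lemma \ref{lie}(b), this settles curved levels with $r\ge4$.

Suppose next that a level is location-scale. By Lemma \ref{lie}(a), we may relabel, move constants and change coordinates so that $g_2(a)=g_4(a)=(a,0)$. Write $g_k(a)=(a,F_k(a))$ for $k=1,3$. Each $F_k'$ spans a space of dimension $r-1\ge2$. In terms of characteristic functions, \eqref{conv} reads
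\[
\varphi_1(s,\omega)\varphi_2(s)=\varphi_3(s,\omega)\varphi_4(s).
\]
Since $\varphi_2$ and $\varphi_4$ have isolated zeros,
\[
\varphi_1(s,\omega)\varphi_3(s,\bar\omega)=\varphi_3(s,\omega)\varphi_1(s,\bar\omega)
\]
for all real $s,\omega,\bar\omega$. This is equation \eqref{conv} for the pair of curves $(a,F_1,0)$, $(a,0,F_3)$ and the pair $(a,F_3,0)$, $(a,0,F_1)$. Both pairs are curved and have rank at least four. A common period would have the form $(c,0,0)$, making $(c,0)$ a common period of $\Gamma_1$ and $\Gamma_2$.

The two new pairs are therefore equivalent. There is no exchange, because $F_1$ is not constant, and the shift must have the form $(c,0,0)$. Thus $\mu_3$ is $\mu_1$ shifted by $(c,0)$. Cancelling in \eqref{conv} shows that $\mu_4$ is $\mu_2$ shifted by $(-c,0)$. This proves (ii).

\paragraph{Part 4: The density equation.}
From now on the two models are inequivalent. By Part 3, $r=3$, all levels are curved, and no match is trivial. Fix one match, with its coordinates and its complex quartic curve $\mathcal C=\{P=0\}$.

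The arc $\sigma_k=\tau_k(I_k)$ is a bounded, connected, open subset of the smooth real points of $\mathcal C$. Its closure adds finitely many points. A \emph{chord} of the first model is a line joining $\sigma_1$ to $\sigma_2$. Almost every such chord meets $\mathcal C$ in four distinct real points, the other two lying on $\sigma_3$ and $\sigma_4$. The same holds with the models exchanged.

We use a standard consequence of the biduality of plane curves. On a component of $\mathcal C$ that is not a line, all but finitely many tangents are \emph{ordinary}: they meet $\mathcal C$ with multiplicities $2,1,1$, and they avoid any prescribed finite subset of the projective plane.

We claim that $S$ is injective on $I_1\times I_2$ outside a null set. By $(*)$, we need only exclude $g_1=g_2$ with $I_1\cap I_2\ne\emptyset$. In that case $\sigma_1$ is not straight, since $r=3$. Choose $a^*\in I_1\cap I_2$ such that the tangent at $\tau_1(a^*)$ is ordinary and avoids $\bar\sigma_k\setminus\sigma_k$ for $k=3,4$. This tangent is a limit of chords, so its two simple intersections lie on $\sigma_3$ and $\sigma_4$. All nearby lines are then chords of the second model. An open set of them has only two real points on $\mathcal C$, a contradiction.

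The same argument applies to $\tilde S$. Each match therefore carries one product density to the other. By \eqref{first}, $\tau_3-\tau_4=(\eta_3-\eta_4)(\tau_1-\tau_2)$, so a change of variables gives
\begin{equation}\label{density}
\frac{f_1(a_1)f_2(a_2)}{\|\tau_1-\tau_2\|}=\frac{f_3(a_3)f_4(a_4)}{\|\tau_3-\tau_4\|}.
\end{equation}

\paragraph{Part 5: The differential equations.}
Put $V_k=\epsilon_k\log f_k$, viewed as a germ on $\mathcal C$ at the point $\tau_k$ of the line $q=0$. In the fixed match, \eqref{density} reads
\begin{equation}\label{logdensity}
\sum_kV_k=\Lambda,\qquad \Lambda=\log|p_1-p_2|-\log|p_3-p_4| .
\end{equation}
Let $\Delta$ be the finite set of $q\in\mathbb C$ for which $P(\cdot,q)$ has a multiple root, and let $\mathcal C^*$ be the affine part of $\mathcal C$ with $q\notin\Delta$. Apply \eqref{trace} with $v_k=f_k'/f_k$. Then $m_0=\partial_\lambda\Lambda$, and hence $\partial_\lambda^jm_j=\partial_\mu^j\partial_\lambda\Lambda$. At $\mu=0$, the right side continues analytically along every path in $\mathbb C\setminus\Delta$, because the four roots remain simple. So does $m_j=\sum_kp_k^j\,\d V_k/\d q$. Solving this Vandermonde system for $j\le3$ shows that each $V_k$ continues along every path in $\mathcal C^*$.

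Suppose that $\tau_1$ and $\tau_2$ lie on the same irreducible component $\mathcal D$, which cannot be a line. Consider the pairs in $\mathcal D\times\mathcal D$ whose line is not vertical and meets $\mathcal C^*$ in four distinct points. They form a nonempty Zariski open subset of an irreducible surface, so this set is connected and dense. Move within it from the initial pair towards $(\tau^*,\tau^*)$, where the tangent at $\tau^*$ is ordinary, is not vertical, and avoids $\mathcal C\setminus\mathcal C^*$. The identity
\[
(p_3-p_4)\exp\sum_kV_k=\pm(p_1-p_2)
\]
persists along the path. Its left side has a nonzero limit and its right side tends to zero, a contradiction.

Thus $\tau_1$ and $\tau_2$ lie on different components, and so do $\tau_3$ and $\tau_4$. A component of degree $m$ contains exactly $m$ of the four points, and it is real because it contains a real arc. After possibly exchanging 3 and 4, we obtain $P=Q_1Q_2$ with real quadratics, where $Q_1$ vanishes on $\sigma_1,\sigma_3$ and $Q_2$ on $\sigma_2,\sigma_4$.

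On a chord, $Q_1$ is proportional to $(p-p_1)(p-p_3)$ and $Q_2$ to $(p-p_2)(p-p_4)$. Hence
\[
\frac{Q_2(\tau_1)Q_1(\tau_2)}{Q_2(\tau_3)Q_1(\tau_4)}=\frac{(p_1-p_2)^2}{(p_3-p_4)^2}.
\]
Let $R_k=Q_2(\tau_k)$ for odd $k$ and $R_k=Q_1(\tau_k)$ for even $k$. These never vanish, by \eqref{flow}. With $W_k=\log f_k-\frac12\log|R_k|$, equation \eqref{logdensity} becomes $\sum_k\epsilon_kW_k=0$.

Consider all analytic $v_k$ satisfying $\sum_k\epsilon_kv_k\d a_k=0$. They have $m_0=m_1=0$, so \eqref{trace} makes $m_2$ constant and $m_3$ affine on $\mu=0$. Since $m_0,\dots,m_3$ determine the $v_k$, this space has dimension at most three. It therefore consists of the solutions $v_k=-\xi^\T\tau_k/2$, $\xi\in\R^3$. Taking $v_k=W_k'$, we conclude that
\begin{equation}\label{form}
f_k\propto|R_k|^{1/2}e^{-\xi^\T g_k/2}\quad\text{on }I_k .
\end{equation}

After homogenizing $P$, \eqref{flow} and Euler's identity give $\tau_k\times\tau_k'=\epsilon_k\nabla P(\tau_k)$. Write $Q_1(z)=z^\T M_1z$ and $Q_2(z)=z^\T M_2z/2$. Since $\beta'=\tau_1/f_1$ and $\beta'\times\beta''=(\tau_1\times\tau_1')/f_1^3$, and similarly for $\gamma$, this identity and \eqref{form} yield \eqref{system}. A linear change of coordinates preserves the form of the system.

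Finally, \eqref{flow} gives $R_k'/R_k=\pm(Q_{1p}Q_{2q}-Q_{1q}Q_{2p})(\tau_k)$, which is bounded on $I_k$. By \eqref{form}, $\log f_k$ is Lipschitz.

\paragraph{Part 6: The supports.}
Suppose that $I_1$ has a finite endpoint $a^*$. The bounded solution $\tau_1$ of \eqref{flow} extends beyond $a^*$, and $\tau_1(a^*)$ is a smooth point of $\mathcal C$. It is therefore not on the component containing $\sigma_2$. Choose $a_2\in I_2$ such that the line through $\tau_1(a^*)$ and $\tau_2(a_2)$ meets $\mathcal C$ in four distinct affine points. We also require the other two points to differ from the values of $\tau_3,\tau_4$ at any finite endpoints of $I_3,I_4$. These conditions exclude only finitely many lines.

Take points $a^n\to(a^*,a_2)$ in $I_1\times I_2$, matched with points $\tilde a^n\in I_3\times I_4$, at which the four tangents are distinct. By \eqref{density}, $f_3f_4$ is bounded away from zero along $\tilde a^n$. A density with a Lipschitz logarithm is bounded and vanishes at infinity. Hence a subsequence of $\tilde a^n$ converges, and its limit $\tilde a$ is in $I_3\times I_4$ by the choice of $a_2$.

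Near $(a^*,a_2)$ and near $\tilde a$, the two parameter pairs are analytic coordinates for the same set of lines. The resulting diffeomorphism agrees with the match at $a^n$ for large $n$, so it is itself a match. Thus $\tilde B$ gives positive probability to the image under $S$ of an open set disjoint from $I_1\times I_2$. The curves $\Gamma_1,\Gamma_2$ are not translates, since their tangents lie on different components. By $(*)$, $B$ gives that image probability zero, a contradiction. The same argument gives $I_k=\R$ for every $k$, which proves (iii).

\paragraph{Part 7: There is no third model.}
Suppose that levels $5,6$ form a third model, inequivalent to the other two. Almost every chord then carries six distinct points $\tau_1,\dots,\tau_6$. If $\sigma_1$ lay on an irreducible conic, the second intersection of that conic with the chord would belong to both $\{\tau_3,\tau_4\}$ and $\{\tau_5,\tau_6\}$, which is impossible. The same holds for the other arcs. So the $\sigma_k$ are bounded segments of six distinct lines $\ell_k$, and the three models have the same chords, up to null sets.

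Let $\mathcal B$ be the set of points that are endpoints of a segment in each of the three models. Being a chord of a given model is a locally constant property of the lines that avoid its endpoints. If a line passes through exactly one endpoint, and that point is not in $\mathcal B$, the property is locally constant there for at least one model. Only finitely many lines pass through two endpoints. Consequently, in each connected open set of lines avoiding $\mathcal B$, either almost all lines are chords or almost none is.

Take a chord that avoids all endpoints, and let it split $\mathcal B$ into $\mathcal B_+$ and $\mathcal B_-$. The lines that split $\mathcal B$ in this way form a connected open set $\mathcal L$, so almost all of them are chords. No line in $\mathcal L$ is parallel to any $\ell_k$, because an open set of nearby lines would miss the bounded segment $\sigma_k$. We show that this is impossible.

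If $\mathcal B_+$ or $\mathcal B_-$ is empty, $\mathcal L$ contains lines of every direction. If both are nonempty and $\mathcal B$ is collinear, $\mathcal L$ contains every direction but one. The six distinct lines are then parallel, which forces $\mathcal B=\emptyset$.

In the remaining case, the convex hull of $\mathcal B_+-\mathcal B_-$ is a polygon that misses the origin, or a segment whose line misses the origin. A line parallel to one of its edges strictly separates it from the origin. Hence some line of $\mathcal L$ is parallel to a line $bb'$ with $b,b'\in\mathcal B$. Choose $b''\in\mathcal B$ off the line $bb'$. The two lines of each model cover $b,b',b''$, so one of them is a side of this triangle. The three sides obtained from the three models are distinct. Therefore $bb'$ is one of the $\ell_k$, a contradiction. This proves (i). \hfill$\square$

\section*{Appendix B - Proof of Theorem 2}

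We keep the notation $g_k,\tau_k,A_k,S,\tilde S$, with the true model first, and extend $g_3,g_4$ to Lipschitz graphs on $\R$. As in Part 1, $B$ and $\tilde B$ have the same law. This law vanishes on sets of area zero and $\tilde S$ is Lipschitz, so $\tilde A=(A_3,A_4)$ is absolutely continuous. Its law has the same null sets as the product of its marginals, because the copula density is positive.

\paragraph{Part 1: Local comparison.}
Cover almost all of $I_1\times I_2$ by countably many open rectangles $R$. We choose them so that Assumption \ref{a3}(ii) holds on $R$, the maps $\tau_1,\tau_2$ are injective on its sides, and $S$ is a $C^2$ embedding whose inverse has a $C^1$ extension near $S(R)$. On $G=\tilde S^{-1}(S(R))$, define $a\in R$ by $S(a)=\tilde S(\tilde a)$.

Almost every point of a measurable planar set is a density point of it along both coordinate lines. We may therefore differentiate on $G$, and \eqref{first} holds almost everywhere there. Let $\Pi(a)$ be the orthogonal projection on the normal space of $S$. Then $\Pi(a)\tau_3(a_3)=0$ almost everywhere on $G$. Differentiate this identity in $a_4$, which requires no derivative of $\tau_3$. For $j,k\le2$, $(\partial_k\Pi)\tau_j$ equals $-\Pi\tau_k'$ if $j=k$ and zero otherwise. Thus
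\[
\eta_3\eta_4\,\Pi\tau_1'+(1-\eta_3)(1-\eta_4)\,\Pi\tau_2'=0 .
\]
The two vectors are independent, so $\{\eta_3,\eta_4\}=\{0,1\}$ almost everywhere on $G$.

Consider the part of $G$ on which $\tau_3=\tau_k$ and $\tau_4=\tau_{3-k}$, for $k=1$ or $2$. By injectivity, $a_k$ is a function of $a_3$, and $a_{3-k}$ is a function of $a_4$. Hence
\[
C=g_3(a_3)-g_k(a_k)=g_{3-k}(a_{3-k})-g_4(a_4)
\]
is a function of $a_3$ alone and also of $a_4$ alone. By Fubini's theorem, at almost every point its value is taken on a set of $a_3$ of positive measure. So, outside a null set and over all rectangles, $C$ ranges in a countable set $\mathcal K$, to which we add zero.

\paragraph{Part 2: Global comparison.}
By Assumption \ref{a3}(iii), almost every $a_3$ satisfies $g_3(a_3)\in g_k(I_k)+C$ for at most one $(k,C)\in\{1,2\}\times\mathcal K$. The corresponding statement holds for $a_4$. Thus $(k,C)$ does not depend on the rectangle, and it is almost surely a function of $A_3$ alone and of $A_4$ alone. It is therefore constant, and after passing to an equivalent model it equals $(1,0)$.

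Then $a=\tilde a$ almost surely on each $G$, so $\Pr\{\tilde B\in S(R')\}=\Pr(\tilde A\in R')$ for all Borel $R'\subset R$. The argument also applies with the true model as competitor, and gives $\Pr\{B\in S(R')\}=\Pr\{(A_1,A_2)\in R'\}$. Hence $(A_1,A_2)$ and $(A_3,A_4)$ have the same law. This identifies the two intercept functions and the copula. By continuity, $g_3=g_1$ on $I_1$ and $g_4=g_2$ on $I_2$, which identifies the other coefficients. \hfill$\square$

\section*{Appendix C - Proof of Theorem 3}

\paragraph{Part 1: Reduction to the Hessian.}
We have
\[
\Ep L_i(\vartheta)-\Ep L_i(\vartheta^0)=\sum_t\Ep\int|\varphi_\vartheta(sw_{it})-\varphi_{\vartheta^0}(sw_{it})|^2\d\Phi(s).
\]
By Theorem \ref{t1} and Assumption \ref{a4}, this vanishes only at $\vartheta^0$. The loss is bounded and twice continuously differentiable. Its derivatives of order $j\le2$ are bounded by a multiple of $\sum_t\|w_{it}\|^j$. Consistency and asymptotic normality thus follow from the standard theory of M-estimators (Newey and McFadden, 1994, Theorems 2.1 and 3.1), once $H$ is nonsingular.

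Suppose that $\dot\vartheta^\T H\dot\vartheta=0$, and let dots denote derivatives in this direction. Put $D=\dot\beta(u)+\dot\gamma(v)$. Then $\dot\varphi(\zeta)=\Ep[\i\zeta^\T De^{\i\zeta^\T B}]$ vanishes on an open set, and hence everywhere. By Fourier inversion,
\begin{equation}\label{div}
\Ep[D^\T\nabla\psi(B)]=0
\end{equation}
for smooth compactly supported $\psi$, and by truncation for smooth bounded $\psi$ with bounded gradient. It suffices to show that $D\equiv0$. Indeed, $\vartheta^0+\varepsilon\dot\vartheta$ is then equivalent to $\vartheta^0$, so $\dot\vartheta=0$. We may move constants between $\dot\beta$ and $\dot\gamma$ freely.

\paragraph{Part 2: Case (a).}
Near the image of the separated point, $B$ lies on a single embedded patch. Using test functions that vanish on the patch, \eqref{div} shows that $D=\kappa_1\beta'+\kappa_2\gamma'$ there. We first show that, after moving a constant,
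\begin{equation}\label{tangent}
\dot\beta=\kappa_1(u)\beta',\qquad\dot\gamma=\kappa_2(v)\gamma'.
\end{equation}
If $r\ge4$, the proof of Lemma \ref{lie} shows that $\beta',\beta'',\gamma',\gamma''$ are almost everywhere independent. Then $\partial_u\partial_vD=0$ gives $\partial_v\kappa_1=\partial_u\kappa_2=0$, and \eqref{tangent} follows.

If $r=3$, we may take $\dot\beta,\dot\gamma$ in $E$, and tangency reads
\[
(\dot\beta\times\beta')^\T\gamma'=(\dot\gamma\times\gamma')^\T\beta' .
\]
Since $\beta'$ spans $E$, we have $\dot\gamma\times\gamma'=M\gamma'$ for a constant matrix $M$. If $\gamma'$ also spans $E$, then $\dot\beta\times\beta'=M^\T\beta'$, so $\beta'^\T M\beta'=0$ and $M$ is antisymmetric. If $\gamma'$ spans a plane, the quadratic form of $M$ vanishes on that plane, and $M$ can be chosen antisymmetric. In either case $M\gamma'=C\times\gamma'$ for some $C$, and moving this constant makes $\dot\gamma$ parallel to $\gamma'$. Then $\dot\beta\times\beta'$ is orthogonal to $E_2$ and to $\beta'$, so it vanishes. This proves \eqref{tangent}.

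With general test functions on the patch, \eqref{div} now gives $\kappa_1'(u)+\kappa_2'(v)=0$. By analyticity, \eqref{tangent} holds on $(0,1)$ with affine $\kappa_1,\kappa_2$ of opposite slopes. Integrating by parts in $\dot\varphi=0$ leaves
\[
\nu_1*\mu_2+\mu_1*\nu_2=0,\qquad \nu_1=\kappa_1(1)\delta_{\beta(1-)}-\kappa_1(0)\delta_{\beta(0+)},
\]
with $\nu_2$ defined similarly. At an unbounded end the atom is absent, because integrability of $\dot\beta_0=\kappa_1\beta_0'$ forces $\kappa_1$ to vanish there. The two convolutions are mutually singular, since $\Gamma_1$ and $\Gamma_2$ are not translates. Each is therefore zero, and Fourier transforms give $\nu_1=\nu_2=0$. Both affine functions vanish at 0 and 1, so $D\equiv0$.

\paragraph{Part 3: Case (b).}
Choose coordinates and move constants so that $e=(1,0,\dots,0)^\T$, $\gamma=\gamma_0e$ and $\beta=(\beta_0,F)$. Let $u^*$ be the separated point of $F$. In \eqref{div}, use test functions $e^{\i sz_0}\chi(z_1,\dots,z_{d-1})$ with $\chi$ supported near $F(u^*)$.

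First let $\chi$ vanish on the curve $F$. Since $s$ is arbitrary and $\gamma_0$ is injective, $D(u,v)$ is parallel to $F'(u)$ modulo $e$, for $u$ near $u^*$ and all $v$. As $F'$ spans at least two dimensions, $\dot\gamma$ is constant modulo $e$. After moving a constant,
\[
\dot\gamma=\dot\gamma_0e,\qquad\dot\beta=\kappa_1(u)\beta'+\kappa_2(u)e\quad\text{near }u^* .
\]
For general $\chi$, integration by parts gives
\begin{equation}\label{last}
\{-\kappa_1'(u)+\i s\kappa_2(u)\}\varphi_2(s)+\dot\varphi_2(s)=0,
\end{equation}
where $\varphi_2(s)=\int e^{\i s\gamma_0}\d v$ and $\dot\varphi_2(s)=\i s\int\dot\gamma_0e^{\i s\gamma_0}\d v$. Setting $s=0$ shows that $\kappa_1$ is constant. Then \eqref{last} shows that $\kappa_2$ is constant and that $\dot\gamma_0=-\kappa_2$. By analyticity, $D=\kappa_1\beta'$ everywhere. If $\kappa_1\ne0$, then $\beta'$ is integrable and
\[
\dot\varphi(\zeta)=\kappa_1\varphi_2(\zeta_0)\bigl\{e^{\i\zeta^\T\beta(1-)}-e^{\i\zeta^\T\beta(0+)}\bigr\},
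\]
which is not identically zero. Hence $D\equiv0$. \hfill$\square$

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Adler, V. E., Bobenko, A. I., and Suris, Yu. B. (2004). Geometry of Yang--Baxter maps: pencils of conics and quadrirational mappings. \emph{Communications in Analysis and Geometry}, 12.
\item Alquier, P., and Gerber, M. (2024). Universal robust regression via maximum mean discrepancy. \emph{Biometrika}, 111.
\item Arellano, M., and Bonhomme, S. (2016). Nonlinear panel data estimation via quantile regressions. \emph{Econometrics Journal}, 19.
\item Arellano, M., Higgins, A., and Weidner, M. (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.
\item Beran, R., and Millar, P. W. (1994). Minimum distance estimation in random coefficient regression models. \emph{Annals of Statistics}, 22.
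\item Canay, I. A. (2011). A simple approach to quantile regression for panel data. \emph{Econometrics Journal}, 14.
\item Chiang, H. D., and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.
\item Connor, R. J., and Mosimann, J. E. (1969). Concepts of independence for proportions with a generalization of the Dirichlet distribution. \emph{Journal of the American Statistical Association}, 64.
\item Frumento, P., Bottai, M., and Fern\'andez-Val, I. (2021). Parametric modeling of quantile regression coefficient functions with longitudinal data. \emph{Journal of the American Statistical Association}, 116. arXiv:2006.00160.
\item Galvao, A. F., Gu, J., and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics}, 218.
\item Griffiths, P. A. (1976). Variations on a theorem of Abel. \emph{Inventiones Mathematicae}, 35.
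\item Gyotoku, Y. (2026). The independence-preserving property and planar web geometry. arXiv:2607.20646.
\item Hausman, J., Liu, H., Luo, Y., and Palmer, C. (2021). Errors in the dependent variable of quantile regression models. \emph{Econometrica}, 89.
\item Khan, S., and Tamer, E. (2026). Identification in linear quantile panel models. arXiv:2609.10925.
\item Koenker, R. (2004). Quantile regression for longitudinal data. \emph{Journal of Multivariate Analysis}, 91.
\item Lachapelle, S., Mahajan, D., Mitliagkas, I., and Lacoste-Julien, S. (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. \emph{NeurIPS}. arXiv:2307.02598.
\item Little, J. B. (1983). Translation manifolds and the converse of Abel's theorem. \emph{Compositio Mathematica}, 49.
\item Newey, W. K., and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, vol.~4.
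\item Ponomareva, M. (2011). Identification in quantile regression panel data models with fixed effects and small $T$. Working paper, University of Western Ontario.
\item Sasada, M., and Uozumi, R. (2024). Yang--Baxter maps and independence preserving property. \emph{Electronic Journal of Probability}, 29. arXiv:2212.00963.
\item Schennach, S. M., and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{Journal of the American Statistical Association}, 108.
\end{list}

\end{document}
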